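# The Exact Cost of Rank-Based Selection in Pareto Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with competing objectives can plan without weights by storing one average reward vector per tree node and choosing randomly among non-dominated children, as Pareto Monte Carlo tree search does. We determine the worst-case loss of this design for every selection rule that uses only the rankings of the children, in the limit of unlimited search and on instances without ties. Consider depth $H$, at most $K$ children per node, and $D$ objectives. In geometric mean over the objectives, the worst-case ratio of the best plan to the root's average reward is exactly $\rho^H$, where $\rho$ depends on the rule. Uniform selection has $\rho=K^{1-1/D}$. For two objectives the smallest possible $\rho$ is $2\cos\frac{\pi}{K+2}$, and an explicit rule attains it. For $D$ objectives the smallest $\rho$ tends, as $K$ grows, to an explicit constant $c_D<e$. If the rule treats the objectives symmetrically and $D$ divides $H$, the same loss can occur in all objectives at once.

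## I. INTRODUCTION

A monitoring robot may have to reduce its uncertainty about a field and also collect samples where the field is large. An exchange rate between these goals is rarely available. Chen and Liu [1] therefore proposed Pareto Monte Carlo tree search (Pareto MCTS). Each node keeps an average reward vector, and the search descends to a uniformly random child among those with non-dominated upper confidence bounds. The method needs no weights and no global archive of solutions.

The guarantees in [1] concern a single node. They assume that the children's expected average rewards converge, and they call a child optimal when its limit is non-dominated. These limits are produced by the search itself. Each one mixes several trade-offs from further down the tree, and the mixture can be much worse than a plan that it contains.

We ask how large this loss becomes over many levels, and how much of it a better random choice can remove. Our results concern the limit of unlimited search, on instances where no two siblings tie in an objective. The contributions are as follows.

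- We show that every rank-based selection rule loses exactly $\rho^H$ in the worst case, measured by the geometric mean of the objectives. The uniform rule of [1] has $\rho=K^{1-1/D}$.
- For two objectives, we prove that no such rule has $\rho<2\cos\frac{\pi}{K+2}$. We attain this value by changing one line of Pareto MCTS.
- For $D$ objectives, we prove that the optimal $\rho$ exceeds $1$, is at most
$$c_D=\min_{\theta\ge0}\;e^{\theta}\int_0^D e^{-\theta t}\,dt, \tag{1}$$
and converges to $c_D$ as $K\to\infty$. Here $c_2=2$, $c_3\approx2.524$, and $c_D\to e$.
- For symmetric rules that give positive probability to exactly the non-dominated children, we show that the returned action can be exponentially worse than a feasible plan in every objective.

Thus the dependence on the branching factor can be removed from the base of the loss, but no rank-based rule removes the exponential dependence on depth.

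## II. RELATED WORK

Pareto MCTS combines UCT [2] with the Pareto upper confidence bounds of Drugan and Nowé [3]. Its node-level analysis has since been adapted to molecule generation [4]. Wang and Sebag [5] instead guide the search with a global set of non-dominated rewards.

The closest work on tree search is by Painter, Lacerda and Hawes [6]. They give a depth-two example in which averaged reward vectors misrepresent the Pareto front, and they propose backing up sets of vectors. The observation that averaging can mislead is theirs. We determine the exact worst-case loss at every depth and optimize it over selection rules. Chain-shaped trees were used by Coquelin and Munos [7] to show that UCT can be slow. Our trees have a similar shape, but their loss persists with unlimited time.

At one node, our problem is a voting problem with objectives as voters and children as alternatives. Ebadian, Kahng, Peters and Shah [8] compare the geometric mean of the voters' utilities under a rank-based lottery with that under the best *lottery*. They prove that the optimal ratio is $\Theta(\log K)$, and $\sqrt2$ for two alternatives. Their upper bound gives $\rho=O(\log K)$ here. Following a uniformly random objective gives $\rho\le D$.

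Our comparison is with the best *single* alternative. For this benchmark we find the exact ratio for two voters, and the exact limit in $K$ for every number of voters. To our knowledge, both are new. Like [8], we use a minimax argument and nearly two-valued worst-case utilities.

The general lower bound uses the complete mixability theorem of Wang and Wang [9], which is stated in Appendix D. The recursion behind the two-objective constant is the classical one for constant chain sequences [10]. The number $c_3/3\approx0.8414$ also occurs in bounds for tricolored sum-free sets [11], although we do not use that connection.

## III. PRELIMINARIES

### A. Planning Instances

Fix $K,D\ge2$ and $H\ge1$. An *instance* is a rooted tree of depth at most $H$. The children of each internal node are labelled by a nonempty subset of $\{1,\dots,K\}$.

A leaf $u$ is a complete plan. Evaluating it returns an independent sample from a fixed distribution on $[0,1]^D$ with mean $x(u)\in(0,1]^D$. A vector *dominates* another if it is at least as large in every coordinate and larger in some coordinate.

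### B. Rank-Based Selection

A *profile* $\sigma=(\succ_1,\dots,\succ_D)$ consists of $D$ strict rankings of a set of children. Its *front* $F(\sigma)$ contains the children that no single sibling beats in all $D$ rankings. A *lottery* is a probability distribution on the children.

**Definition 1 (Selection Rule).** A *rule* $R$ assigns a lottery $R(\sigma)$ to each profile.

- It is *symmetric* if permuting the $D$ rankings leaves the lottery unchanged.
- It is a *Pareto rule* if $R(\sigma)$ has support exactly $F(\sigma)$ and equals the lottery assigned to the restriction of $\sigma$ to $F(\sigma)$.

The uniform lottery on the front defines a symmetric Pareto rule, denoted by $R_{\rm unif}$.

**Definition 2 (Value).** Set $V(u)=x(u)$ at each leaf. At a node $v$ with children $v_k$, set
$$V(v)=\sum_k R(\sigma_v)_k\,V(v_k),$$
where $\sigma_v$ ranks the children by the coordinates of $V(v_k)$. The instance is *generic* for $R$ if no two siblings have a common value in any coordinate.

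On a fixed tree there are finitely many profiles, and siblings average over disjoint sets of leaves. The non-generic choices of leaf means therefore lie in finitely many hyperplanes.

### C. Measures of Loss

Let $G(y)=(y_1\cdots y_D)^{1/D}$. This is the $D$-th root of the hypervolume between the origin and $y$, and its ratios do not depend on the units of the objectives. With $v_0$ denoting the root, define
$$\Gamma_H(R)=\sup\;\max_u\frac{G(x(u))}{G(V(v_0))},\qquad \Lambda_H(R)=\sup\;\max_u\min_d\frac{x_d(u)}{V_d(v_0)}.$$
Both suprema are over generic instances. The quantity $\Lambda_H$ measures how far one plan can beat the root's value in all objectives simultaneously. Clearly $\Lambda_H\le\Gamma_H$.

## IV. APPROACH

### A. Overview

We first show that the value $V$ describes the limit of the actual search. We then reduce the loss on trees to a one-step quantity and optimize that quantity.

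The lower bounds are stated for arbitrary rules. They apply to any search with averaged backups whose limiting visit frequencies are determined by the rankings of the children's limiting averages.

### B. Pareto MCTS with a General Rule

We keep the expansion, rollout and backpropagation steps of [1]. Each iteration evaluates one leaf and adds its reward to the visited nodes. The search returns the most visited child of the root.

**Policy 1.** Let $R$ be a Pareto rule. At a fully expanded node, let $n_k$ and $\bar X_k$ be the visit count and average reward of child $k$, and put $t=\sum_k n_k$. Compute
$$U_k=\bar X_k+b_k\mathbf 1,\qquad b_k=\sqrt{\frac{4\ln t+\ln D}{2n_k}}.$$
Let $F_t$ be the set of children whose vectors $U_k$ are non-dominated. If two members of $F_t$ tie in a coordinate, choose uniformly from $F_t$. Otherwise, rank the members of $F_t$ by the coordinates of $U_k$ and sample from the lottery given by $R$.

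With $R=R_{\rm unif}$, this is the algorithm of [1].

**Theorem 1 (Limit of the Search).** *Run Policy 1 on an instance that is generic for $R$. Almost surely, at every node $v$, the average reward converges to $V(v)$. At every internal node, the visit frequencies of the children converge to $R(\sigma_v)$.*

*Proof.* See Appendix A. ∎

By bounded convergence, Assumption 1 of [1] holds on these instances, with limits $V$.

### C. Analysis of the Loss

For a child $i$, let $W_d(i)=\{j:j\succeq_d i\}$ be the set of children ranked at least as high as $i$ by objective $d$.

**Definition 3 (One-Step Loss).** For a lottery $p$ and a profile $\sigma$, put
$$\ell(p,\sigma)=\max_i\prod_{d=1}^D p(W_d(i))^{-1/D}\in[1,\infty].$$
Define
$$\rho(R)=\max_\sigma\ell(R(\sigma),\sigma),\qquad \rho^*(K,D)=\max_\sigma\min_p\ell(p,\sigma).$$

Thus $\rho^*=\min_R\rho(R)$. The first lemma shows that the features of Pareto MCTS can be kept at arbitrarily small cost.

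**Lemma 1.** *If $p$ is supported on $F(\sigma)$, then restricting $\sigma$ to $F(\sigma)$ does not change $\ell(p,\sigma)$. The infimum of $\rho(R)$ over symmetric Pareto rules is $\rho^*$.*

*Proof.* A child $i$ outside the front is beaten in all rankings by some $j$ in the front. Then $W_d(j)\subseteq W_d(i)$ for all $d$, so $i$ can be omitted from the maximum. This proves the first claim.

For each profile whose front contains all its children, choose a lottery minimizing $\ell$. Since $\ell$ is invariant under permuting the rankings, the same choice can be used for all such permutations. Mix it with the uniform lottery, giving the latter weight $\eta\in(0,1)$. Extend to other profiles by restricting to the front. The result is a symmetric Pareto rule with $\rho\le\rho^*/(1-\eta)$. ∎

The next lemma turns one-step losses into hard trees.

**Lemma 2 (Chain Construction).** *Fix $x\in(0,1)^D$, $\eta\in(0,1)$, and pairs $(\sigma_h,i_h)$ consisting of a profile and one of its children, for $h=1,\dots,H$. Let $p^h$ be the lottery assigned to $\sigma_h$ at the node reached by the labels $i_1,\dots,i_{h-1}$. There is a generic instance with deterministic rewards and at most $(K-1)H+1$ leaves, one of reward $x$, such that*
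$$V_d(v_0)\le x_d\prod_{h=1}^H\bigl(p^h(W_d(i_h))+\eta\bigr)\qquad\text{for all }d.$$
*In the $h$-th factor, $W_d$ is taken in $\sigma_h$.*

*Proof.* Start with a leaf of reward $x$ and work upward, for $h=H,\dots,1$. Let $y\in(0,1)^D$ be the value of the current subtree. Make this subtree child $i_h$ of a new node, and make the other children of $\sigma_h$ leaves.

Choose the $d$-th reward of leaf $j$ in

- $(y_d,\min\{1,(1+\eta)y_d\})$ if $j\succ_d i_h$;
- $(0,\eta y_d)$ otherwise.

Within each interval, choose distinct numbers in the order $\succ_d$. The new node then has profile $\sigma_h$, and its value lies in $(0,1)^D$. Writing $P=p^h(W_d(i_h))$, its $d$-th coordinate is at most
$$(1+\eta)y_dP+\eta y_d(1-P)=(P+\eta)y_d.\qquad∎$$

**Theorem 2 (Exact Loss on Trees).**

1. *Every rule satisfies $\Gamma_H(R)=\rho(R)^H$.*
2. *If $R$ is symmetric and $H\ge D$, then $\rho(R)^{D\lfloor H/D\rfloor}\le\Lambda_H(R)\le\rho(R)^H$.*
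3. *Suppose each node, identified by its sequence of labels, may use a different rule. Then $\Gamma_H\ge(\rho^*)^H$. If all these rules are symmetric, then also $\Lambda_H\ge(\rho^*)^{H-D}$.*
4. *The rule of Pareto MCTS has $\rho(R_{\rm unif})=K^{1-1/D}$.*

*Proof.* See Appendix B. ∎

It remains to compute $\rho^*$. For two objectives, an optimal rule has a closed form.

**Definition 4 (Sine Rule).** Number the members of the front $1,\dots,m$ from best to worst in the first objective. Put $\phi=\pi/(m+2)$, and select member $i$ with probability
$$p_i=\frac{\sin^2\phi}{2\cos\phi\,\sin(i\phi)\,\sin((i+1)\phi)}. \tag{2}$$

**Theorem 3 (Two Objectives).** *For every $K\ge2$,*
$$\rho^*(K,2)=2\cos\frac{\pi}{K+2}.$$
*The sine rule is a symmetric Pareto rule and attains this value.*

*Proof.* See Appendix C. ∎

**Theorem 4 (Any Number of Objectives).** *For all $K,D\ge2$,*
$$2^{\lfloor D/2\rfloor/D}\le\rho^*(K,D)\le c_D<e.$$
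*If $K\ge D$, then also*
$$\rho^*(K,D)\ge\frac{c_D}{1+D/\lfloor K/D\rfloor}.$$
*In particular, $\lim_{K\to\infty}\rho^*(K,D)=c_D$. Moreover, $c_D\to e$ as $D\to\infty$.*

*Proof.* See Appendix D. ∎

By Lemma 1, some symmetric Pareto rule therefore has $\Gamma_H<e^H$, whatever $K$ and $D$ are. Its lotteries come from minimizing the convex function $\ln\ell(\cdot,\sigma)$.

The lower bounds also affect the action that the robot executes.

**Corollary 1 (Returned Action).** *Let $R$ be a symmetric Pareto rule, let $D$ divide $H$, and let $\varepsilon\in(0,1)$. There is a tree of depth $H+1$, with deterministic rewards and at most $(K-1)H+2$ leaves, with the following properties.*

- *One plan earns $1-\varepsilon$ in every objective.*
- *Almost surely, for all sufficiently large budgets, the search with Policy 1 returns a leaf that earns $\rho(R)^{-H}$ in every objective.*

*Proof.* Use the chain from the proof of Theorem 2(2), with $x=(1-\varepsilon)\mathbf1$. For small $\eta$, every coordinate of its value is below $\rho(R)^{-H}$. Add a new root whose children are this chain and a leaf of reward $\rho(R)^{-H}\mathbf1$. The instance is generic, and that leaf is the only member of the root's front. By Theorem 1, its visit frequency tends to $1$. ∎

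The returned leaf is the unique optimal child in the sense of [1]. The corollary therefore shows how little that notion of optimality implies about complete plans.

## V. EXAMPLES

The numbers below are evaluations of the formulas above. No simulations are involved.

### A. A Four-Leaf Tree

Let the root have two children. One is a leaf of reward $(0.7,0.7)$. The other leads to three leaves of rewards
$$(0.9,0.1),\qquad(0.8,0.8),\qquad(0.1,0.9).$$
All three are non-dominated, so uniform selection gives their parent the value $(0.6,0.6)$. Pareto MCTS eventually returns $(0.7,0.7)$, although $(0.8,0.8)$ is feasible.

The sine rule gives the same parent a value of about $(0.571,0.571)$. Its optimality is a worst-case statement, and it need not improve every instance.

### B. Growth with Depth

For uniform selection and two objectives, the hard chain is easy to describe. Start near $(1,1)$ and add $K-1$ mutually incomparable siblings near $(1,0)$, each slightly better in the first objective. The value falls to about $(1,1/K)$. At the next level, add $K-1$ such siblings near $(0,1/K)$, each slightly better in the second objective. The value falls to about $(1/K,1/K)$. Repeating these two steps loses a factor of almost $K$ every two levels.

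| $K$ | $D$ | Uniform $\rho$ | Optimal $\rho^*$ |
|---|---|---|---|
| 2 | 2 | 1.414 | 1.414 |
| 3 | 2 | 1.732 | 1.618 |
| 15 | 2 | 3.873 | 1.966 |
| $\to\infty$ | 2 | $\to\infty$ | $\to2$ |
| $\to\infty$ | 3 | $\to\infty$ | $\to2.524\ldots$ |
| $\to\infty$ | 4 | $\to\infty$ | $\to2.658\ldots$ |

The synthetic experiments of [1] use 15 motion primitives and two objectives. With these parameters and depth four, uniform selection can lose a factor arbitrarily close to 225, on a tree with 57 leaves. The sine rule loses less than 14.94 on every generic instance of that depth. No rank-based rule has a smaller worst case.

## VI. CONCLUSION

With averaged backups and rank-based selection, the limiting worst-case loss on generic instances is exponential in the depth. We found the optimal base exactly for two objectives, and in the limit of large branching for any number of objectives. In both cases the base is bounded, whereas that of uniform selection grows polynomially with the branching factor.

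The hypotheses matter. Always selecting the child with the largest product of values gives $\Gamma_H=1$, but this uses magnitudes. Always following the first objective gives $\Lambda_H=1$, but this abandons symmetry. Set-valued backups, as in [6], lie outside the model.

Our upper bounds concern the root's limiting average reward. They do not guarantee the quality of the most visited child, and they give no finite-time rate. We have not determined $\rho^*(K,D)$ exactly for general finite $K$ when $D\ge3$.

## APPENDIX

### A. Proof of Theorem 1

Give each node its own independent randomness for rollouts, expansion, selection and leaf evaluation. The reward sequence that a node would produce if visited forever then depends only on its subtree. Its parent reads an initial segment of this sequence.

We show by induction on height that the average of this sequence converges almost surely to the node's value. For a leaf, this is the strong law of large numbers. For a node with one child, it follows directly from the induction hypothesis.

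Consider a node $v$ with at least two children, of values $y_k=V(v_k)$. Apart from an initial rollout, its sequence interleaves those of its children. Let $\gamma\in(0,1]$ be the smallest of the numbers $|y_{j,d}-y_{k,d}|$ with $j\ne k$. Since there are finitely many profiles, each member of $F_t$ is selected with conditional probability at least a constant $p_0>0$.

We use the following fact. Let $A_t$ be a set of children determined before step $t$. Up to step $n$, the number of selections from $A_t$ differs from the sum of their conditional probabilities by $o(n)$, almost surely. This follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.

*Step 1: most steps have small bonuses on the front.* Call child $k$ *thin* at step $t$ if $n_k<\sqrt t$. Call the step *good* if $F_t$ contains no thin child.

Up to step $n$, thin children are selected at most $K\lceil\sqrt n\rceil$ times. At each step that is not good, one is selected with probability at least $p_0$. By the fact above, only $o(n)$ of the first $n$ steps fail to be good.

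At every sufficiently late good step, $b_j\le\gamma/4$ for all $j\in F_t$.

*Step 2: all averages become accurate.* For each child $k$, some $j\in F_t$ satisfies $U_k\le U_j$ coordinatewise. At a late good step this gives $b_k\le2$, and hence $n_k\ge\frac12\ln t$.

Every child is therefore visited infinitely often. By induction, $\|\bar X_k-y_k\|_\infty\le\gamma/4$ for all $k$ at all sufficiently late steps.

*Step 3: the front and its rankings become correct.* At a late good step, if $j\in F_t$ and $y_{k,d}>y_{j,d}$, then
$$U_{k,d}\ge y_{j,d}+\tfrac34\gamma>y_{j,d}+\tfrac12\gamma\ge U_{j,d}. \tag{3}$$

By (3), a child outside $F(\sigma_v)$ cannot belong to $F_t$. Conversely, suppose $k\in F(\sigma_v)$ is not in $F_t$. Then $U_k$ is dominated by $U_j$ for some $j\in F_t$. But $y_{k,d}>y_{j,d}$ for some $d$, which contradicts (3).

Thus $F_t=F(\sigma_v)$. Inequality (3) also shows that the rankings on $F_t$ are strict and agree with $\sigma_v$.

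The selection lottery is therefore $R(\sigma_v)$ at all but $o(n)$ of the first $n$ steps. Applying the fact to $A_t=\{k\}$ gives $n_k/n\to R(\sigma_v)_k$. The average at $v$ converges to $\sum_kR(\sigma_v)_ky_k=V(v)$, which completes the induction. By Step 2, every node is visited infinitely often in the actual search. ∎

### B. Proof of Theorem 2

*Part 1.* Let $v_i$ be a child of $v$, and put $p=R(\sigma_v)$. Values are nonnegative, so
$$V_d(v)\ge p(W_d(i))\,V_d(v_i).$$
Taking geometric means gives $G(V(v))\ge G(V(v_i))/\rho(R)$. Applying this along the path to any leaf proves $\Gamma_H\le\rho(R)^H$.

For the reverse inequality, choose a pair $(\sigma,i)$ attaining $\rho(R)$, and put $P_d=R(\sigma)(W_d(i))$. Use this pair at every level of Lemma 2. Then
$$\Gamma_H\ge\prod_d(P_d+\eta)^{-H/D}.$$
As $\eta\to0$, the right side tends to $\rho(R)^H$. This also covers $\rho(R)=\infty$.

*Part 2.* The upper bound follows from $\Lambda_H\le\Gamma_H$.

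For the lower bound, use the same pair, but shift the $D$ rankings cyclically from one level to the next. By symmetry the lottery does not change, so the numbers $P_d$ are shifted as well. Each block of $D$ levels multiplies the bound in Lemma 2, in every coordinate, by $\prod_d(P_d+\eta)$. This product tends to $\rho(R)^{-D}$. Use $\lfloor H/D\rfloor$ blocks and let $\eta\to0$.

*Part 3.* Let $\sigma^*$ attain the maximum defining $\rho^*$, and put $L=D\ln\rho^*$. Choose the pairs for Lemma 2 from the root downward.

At the current node, let $p$ be the lottery that its rule assigns to $\sigma^*$. For some child $i$, the numbers $s_d=-\ln p(W_d(i))$ satisfy $\sum_ds_d\ge L$. Use $(\sigma^*,i)$ and move to child $i$. Letting $\eta\to0$ gives $\Gamma_H\ge(\rho^*)^H$.

Now suppose all the rules are symmetric. At each node, choose $s'$ with $0\le s'\le s$ and $\sum_ds'_d=L$. Permuting the rankings of $\sigma^*$ leaves $p$ unchanged and permutes $s$ and $s'$. Choose the permutation so that $s'$ is ordered oppositely to the sum $a$ of the vectors $s'$ chosen at earlier levels.

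We claim that $\max_da_d-\min_da_d\le L$ throughout. This holds initially, when $a=0$. At each update, $a_d-a_{d'}$ and $s'_d-s'_{d'}$ have opposite signs or vanish, and both have absolute value at most $L$. Their sum therefore has absolute value at most $L$.

After $H$ levels, the coordinates of $a$ have mean $HL/D$. Hence
$$\min_da_d\ge HL/D-L=(H-D)\ln\rho^*.$$
Lemma 2, with $\eta\to0$, gives the claim.

*Part 4.* By Lemma 1, it suffices to consider a front of $m\le K$ children. Fix a member $i$, and let $a_d$ count the members ranked above it by objective $d$. Every other member beats $i$ in some objective, so $\sum_da_d\ge m-1$. Therefore
$$\prod_dp(W_d(i))=\frac{\prod_d(1+a_d)}{m^D}\ge\frac{1+\sum_da_d}{m^D}\ge m^{1-D}.$$
This proves $\rho(R_{\rm unif})\le K^{1-1/D}$.

For equality, let the first objective rank $K$ children in one order, and let all other objectives use the reverse order. All children are in the front. Take $i$ to be last in the first objective. The product is then $K^{1-D}$. ∎

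### C. Proof of Theorem 3

On a front with two objectives, the rankings are opposite. With the numbering of Definition 4,
$$W_1(i)=\{1,\dots,i\},\qquad W_2(i)=\{i,\dots,m\}.$$

Put $s_i=\sin(i\phi)$ and $\lambda=2\cos\phi$. Then $s_i>0$ for $1\le i\le m+1$, and
$$s_{i-1}+s_{i+1}=\lambda s_i,\qquad s_i^2-s_{i-1}s_{i+1}=\sin^2\phi.$$
Define $C_i=s_i/(\lambda s_{i+1})$ for $0\le i\le m$. We have $C_0=0$ and $C_m=\sin2\phi/(\lambda\sin\phi)=1$.

The second identity shows that $C_i-C_{i-1}$ equals the positive number $p_i$ in (2). Thus $p$ is a lottery with partial sums $C_i$. Since $s_{m+2-i}=s_i$, we have $p_{m+1-i}=p_i$. The sine rule is therefore a symmetric Pareto rule.

The first identity gives $1-C_{i-1}=s_{i+1}/(\lambda s_i)$. Hence, for every $i$,
$$p(W_1(i))\,p(W_2(i))=C_i(1-C_{i-1})=\lambda^{-2}. \tag{4}$$
By Lemma 1, the loss is $2\cos\frac{\pi}{m+2}\le2\cos\frac{\pi}{K+2}$.

For the lower bound, take two opposite rankings of $m=K$ children. Suppose a lottery with partial sums $C'_i$ has loss below $\lambda$. Then
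$$C'_i(1-C'_{i-1})>\lambda^{-2}\qquad(1\le i\le K).$$
In particular, $1-C'_{i-1}>0$. If $C'_{i-1}\ge C_{i-1}$, comparison with (4) gives $C'_i>C_i$. Starting from $C'_0=C_0=0$, we obtain $C'_K>C_K=1$, a contradiction. ∎

### D. Proof of Theorem 4

**The constant.** Write
$$Z(\theta)=\int_0^De^{-\theta t}\,dt,\qquad g_\theta(t)=\frac{e^{-\theta t}}{Z(\theta)}\quad(0\le t\le D).$$
The derivative of $\theta+\ln Z(\theta)$ is $1$ minus the mean of the density $g_\theta$. On $\theta\ge0$, this mean decreases continuously from $D/2\ge1$ to $0$.

The minimum in (1) is therefore attained where the mean equals $1$. For the corresponding density $g$,
$$-\int g\ln g=\theta+\ln Z(\theta)=\ln c_D. \tag{5}$$
For $D=2$ the minimizer is $\theta=0$, so $c_2=2$. Taking $\theta=1$ in (1) gives $c_D\le e(1-e^{-D})<e$.

For $\theta\ge D^{-1/2}$, the inequality $e^\theta/\theta\ge e$ gives $e^\theta Z(\theta)\ge e(1-e^{-\sqrt D})$. For smaller $\theta$, we have $e^\theta Z(\theta)\ge Z(D^{-1/2})=\sqrt D(1-e^{-\sqrt D})$. Thus $c_D\to e$.

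**Upper bound.** Fix a profile. For lotteries $p$ and $q$, put
$$\Phi(p,q)=-\frac1D\sum_{i:q_i>0}q_i\sum_d\ln p(W_d(i)).$$
Then $\ln\ell(p,\sigma)=\max_q\Phi(p,q)$.

On strictly positive lotteries $p$, the function $\Phi$ is finite, continuous, convex in $p$ and linear in $q$. Since $q$ ranges over a compact simplex, the minimax theorem [12] allows us to interchange $\inf_p$ and $\max_q$. Mixing any $p$ with weight $\eta$ of the uniform lottery raises $\Phi$ by at most $-\ln(1-\eta)$. It therefore suffices to show, for each $q$, that the minimum of $\Phi(p,q)$ over all lotteries $p$ is at most $\ln c_D$.

Let $p$ attain this minimum, which exists by lower semicontinuity and is finite. Let $Q$ be the support of $q$. For $i\in Q$, put $P_{d,i}=p(W_d(i))>0$. For each child $j$, define
$$z_{d,j}=\sum_{i\in Q:\;j\succeq_di}\frac{q_i}{P_{d,i}}.$$
The derivative of $\Phi$ at $p$, in the direction of the point mass at $j$, is $1-\frac1D\sum_dz_{d,j}$. It is nonnegative, so
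$$\sum_dz_{d,j}\le D\qquad\text{for every }j. \tag{6}$$

Fix $d$ and list $Q$ from worst to best in that objective. The numbers $z_{d,i}$ are the partial sums of the lengths $q_i/P_{d,i}$. Thus the intervals
$$\bigl(z_{d,i}-q_i/P_{d,i},\;z_{d,i}\bigr],\qquad i\in Q,$$
are disjoint. By (6), they lie in $[0,D]$.

For $\theta\ge0$, Jensen's inequality and the monotonicity of $e^{-\theta t}$ give
$$\sum_{i\in Q}q_i\ln\frac{e^{-\theta z_{d,i}}}{P_{d,i}}\le\ln\sum_{i\in Q}\frac{q_i}{P_{d,i}}e^{-\theta z_{d,i}}\le\ln Z(\theta).$$
Average over $d$ and use (6) again:
$$\Phi(p,q)\le\ln Z(\theta)+\frac\theta D\sum_{i\in Q}q_i\sum_dz_{d,i}\le\ln Z(\theta)+\theta.$$
Minimizing over $\theta$ proves $\rho^*\le c_D$.

**First lower bound.** Take two children. Let $\lfloor D/2\rfloor$ objectives prefer one, and let the remaining objectives prefer the other. Under any lottery, one child has probability at most $1/2$. It is ranked first by at least $\lfloor D/2\rfloor$ objectives, so the loss is at least $2^{\lfloor D/2\rfloor/D}$.

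**Second lower bound.** We use the following published result.

*Theorem (Wang and Wang [9]; see also [13, Section 2.2(b)]).* Suppose a distribution has a monotone density on its support $[a,b]$, and its mean $\mu$ satisfies
$$a+\frac{b-a}{D}\le\mu\le b-\frac{b-a}{D}.$$
Then there are random variables $X_1,\dots,X_D$, each with this distribution, whose sum is $D\mu$ almost surely.

The density $g$ in (5) satisfies these conditions with $a=0$, $b=D$ and $\mu=1$. We obtain variables $X_d$ with density $g$ and $\sum_dX_d=D$.

Let $n=\lfloor K/D\rfloor$ and $Y_d=\lfloor nX_d/D\rfloor$. Almost surely,
$$Y_d\in\{0,\dots,n-1\},\qquad\sum_dY_d\le n.$$
The $Y_d$ have a common distribution $r$, with all $r_t>0$. Write $\mathcal H(r)=-\sum_tr_t\ln r_t$. On each interval of length $D/n$, the uniform density maximizes entropy. Hence (5) gives
$$\mathcal H(r)\ge\ln c_D+\ln(n/D). \tag{7}$$

The marginals of $Y$ are specified by $D(n-1)$ linear conditions. By Carathéodory's theorem, there is a distribution $q$ with the same marginals that is supported on at most $D(n-1)+1\le K$ points $y^i$ of the support of $Y$.

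Take these points as the children. Objective $d$ ranks them by decreasing $y^i_d$, with ties broken arbitrarily.

Let $p$ be any lottery on these children, and put $A_d(t)=p\{j:y^j_d\ge t\}$. Whatever the tie-breaking, $p(W_d(i))\le A_d(y^i_d)$. With $\ln0=-\infty$, Jensen's inequality gives
$$\begin{aligned}
\sum_iq_i\ln p(W_d(i))
&\le\sum_{t=0}^{n-1}r_t\ln\frac{A_d(t)}{r_t}-\mathcal H(r)\\
&\le\ln\sum_{t=0}^{n-1}A_d(t)-\mathcal H(r)\\
&=\ln\Bigl(1+\sum_jp_jy^j_d\Bigr)-\mathcal H(r).
\end{aligned}$$
Average over $d$. Concavity of the logarithm, the inequalities $\sum_dy^j_d\le n$, and (7) yield
$$\Phi(p,q)\ge\mathcal H(r)-\ln(1+n/D)\ge\ln c_D-\ln(1+D/n).$$
Since $\ln\ell(p,\sigma)\ge\Phi(p,q)$ and $p$ was arbitrary, $\rho^*\ge c_D/(1+D/n)$. ∎
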